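# Self-Consuming Optimal Transport and Sticky Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Seguy et al. (2018) generate data by pushing a Gaussian through the barycentric projection of a regularized optimal transport (OT) plan. We ask what happens when this generator is retrained, generation after generation, on its own output. With entropy regularization $\varepsilon$, it collapses even if samples are unlimited. We prove dimension-free upper and lower bounds on the number of generations this takes, for any data with finite variance. We then study the limit $\varepsilon\to0$. For smooth data in any dimension, samples travel along straight lines until the Monge map degenerates. On the real line we find the limit for all data and all times: the samples form a system of *sticky particles*. Collapse then takes $2\lambda/\varepsilon$ generations, where $\lambda$ is the smallest standard deviation of a Gaussian dominating the data in convex order. This constant is finite exactly for subgaussian data.

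## 1 Introduction

**Generating with a barycentric projection** Seguy et al. (2018) build a generative model in two steps. They compute a regularized OT plan between a Gaussian $X$ and the data $Y$, and then use $f(x)=\mathbb E[Y\mid X=x]$ as a generator. Averaging blurs the samples, and their consistency theorem shows that the blur of one round disappears with the regularization $\varepsilon$. It leaves open how the blur accumulates when generated samples become the next training set.

**Training on generated data** Such loops can cause *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). Exact descriptions exist mainly when the recursion is finite-dimensional or linear. Examples are Gaussian fitting, kernel and ridge regression (Mobahi et al., 2020; Dohmatob et al., 2024), and truncated diffusion models (Khelifa et al., 2026). For the OT generator, each generation solves a nonlinear problem in the whole previous distribution.

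**Iterating regularized OT** For smooth densities, expansions of the entropic potentials (Mordant, 2024) suggest $f\approx T+\frac\varepsilon2\nabla\ln\mu$, where $\mu$ is the source density and $T$ the Monge map. The closest work on iteration is that of Agarwal et al. (2024), following Sander et al. (2022). They couple a measure with itself and show, under regularity assumptions, that iterating $2\,\mathrm{id}-f$ gives the heat flow. For $f$ itself they treat Gaussian initial data. In our loop the source is fixed and the limit develops atoms and gaps. The one-step expansion is false for such measures (Section 5), so it cannot simply be summed.

**Contributions** Theorem 1 bounds the lifetime of arbitrary data from both sides, with no dependence on the dimension. Theorem 2 identifies the limit for smooth data in any dimension, up to the first singularity. Theorem 3, the main result, identifies it on the line through all singularities. It needs no regularity and allows finite samples. Corollary 2 gives the exact collapse time. We treat entropy regularization only, and assume that each generation is trained exactly.

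*Notations:* We write $\gamma_r=\mathcal N(0,r^2I_d)$ and $\gamma=\gamma_1$. When $d=1$, $g$ is the density of $\gamma$. The norm $\|\cdot\|$ is that of $L^2(\gamma)$, and $f\#\gamma$ is the law of $f(X)$ for $X\sim\gamma$. All probability measures have finite second moment. We denote by $w(\nu)$ the maximum of $\mathbb E[X\cdot Y]$ over couplings of $\gamma$ and $\nu$.

## 2 Background on the Entropic Generator

**Entropic plans** The plan $\pi^\varepsilon$ minimizes $\mathbb E_\pi\frac12|X-Y|^2+\varepsilon\,\mathrm{KL}(\pi\,|\,\gamma\times\nu)$ over couplings of $\gamma$ and $\nu$. It is the unique coupling of the form
$$d\pi^\varepsilon=e^{(x\cdot y-\phi(x)-\psi(y))/\varepsilon}\,d\gamma\,d\nu \tag{1}$$
(see Nutz, 2021). The function $\phi(x)=\varepsilon\ln\int e^{(x\cdot y-\psi(y))/\varepsilon}d\nu(y)$ is convex and finite almost everywhere. It is therefore finite everywhere, and smooth. With $Z=Y-f(X)$, differentiation gives
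$$f=\nabla\phi,\qquad \mathbb E[Z^{\otimes2}\mid X]=\varepsilon\nabla f(X),\qquad \mathbb E[Z^{\otimes3}\mid X]=\varepsilon^2\nabla^2f(X) \tag{2}$$
(cf. Pooladian & Niles-Weed, 2021; Chewi & Pooladian, 2023). By Brenier (1991), $f$ is the Monge map from $\gamma$ to $f\#\gamma$.

**Definition 1.** (Retraining loop) *Let $\nu_0$ be the data. For $k\ge1$, let $f_k$ be the barycentric projection of the entropic plan between $\gamma$ and $\nu_{k-1}$, and let $\nu_k=f_k\#\gamma$. In the loop with $n$ samples, $\nu_k$ is instead the empirical measure of $n$ fresh independent draws from $f_k\#\gamma$.*

Only Theorem 3 uses finite $n$. The loop commutes with translations, so we take $\nu_0$ centered, and we exclude a Dirac mass. We write $s_k^2=\int|y|^2d\nu_k$, and $T$ for the Monge map from $\gamma$ to $\nu_0$. A fixed nondegenerate source $\mathcal N(m,\Sigma)$, such as one fitted to the real data, reduces to $\gamma$ through $x=m+\Sigma^{1/2}x'$ and $y'=\Sigma^{1/2}y$.

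**Convex order** We write $\rho\preceq\rho'$ if $\int h\,d\rho\le\int h\,d\rho'$ for all convex $h$. Equivalently, some coupling satisfies $\mathbb E[U'\mid U]=U$ (Strassen, 1965). Jensen's inequality gives $\nu_k\preceq\nu_{k-1}$. Let
$$\lambda(\nu_0)=\inf\{r:\ \nu_0\preceq\gamma_r\}.$$
If $\nu_0(|v\cdot y|>a)\le2e^{-a^2/2\sigma^2}$ for all $a>0$ and unit vectors $v$, then $\lambda\le c\sigma$ with $c$ universal (van Handel, 2025). Conversely, these tail bounds hold with $\sigma=\lambda$ by Chernoff's bound. So $\lambda$ is the subgaussian constant up to a universal factor.

**Integration by parts** The Gaussian source gives exact one-step identities.

**Lemma 1.** *Let $\xi(x,y)\in\mathbb R^d$ be $C^1$ in $x$, with $\xi\in L^2(\pi^\varepsilon)$ and $\operatorname{div}_x\xi\in L^1(\pi^\varepsilon)$. Then*
$$\mathbb E[Z\cdot\xi]=\varepsilon\,\mathbb E[X\cdot\xi-\operatorname{div}_x\xi]. \tag{3}$$
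*In particular,*
$$\mathbb E[f(X)+\varepsilon X\mid Y]=Y,\qquad \mathbb E|Y|^2-\|f\|^2=\mathbb E|Z|^2=\varepsilon\,w(f\#\gamma). \tag{4}$$

## 3 Lifetime of the Data

### 3.1 Dimension-free bounds

The relevant feature of the data is
$$D(r)=\inf\{W_2(\nu_0,\rho):\ \rho\preceq\gamma_r\},$$
a convex-order projection distance as studied by Gozlan & Juillet (2020). It is nonincreasing, with $D(0)=s_0$. It tends to $0$ because bounded centered measures have finite $\lambda$. All proofs are in the Appendix.

**Theorem 1.** *In any dimension, for all $\varepsilon,r>0$ and $k\ge0$,*
$$D(k\varepsilon)^2\ \le\ s_k^2\ \le\ D(r)^2+\Big(1+\frac{\varepsilon}{2r}\Big)^{-k}s_0^2 .$$

For $0<\delta<1$, let $N(\delta)$ be the first generation with $s_k\le\delta s_0$, and let $r(\delta)=\inf\{r: D(r)\le\delta s_0\}$.

**Corollary 1.** $\displaystyle \frac{r(\delta)}{\varepsilon}\le N(\delta)\le1+\Big(1+\frac{2r(\delta/2)}{\varepsilon}\Big)\ln\frac2{\delta^2}.$

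The natural time variable is thus $t=k\varepsilon$. Subgaussian data lose their variance exponentially fast in $t$, at a dimension-free rate. For other data $D$ never vanishes, so the variance stays bounded below at each $t$, uniformly in $\varepsilon$.

### 3.2 The last generations

At fixed $\varepsilon$, bounded data end up Gaussian, and the variance is eventually squared at every step. Let $\Sigma_k$ be the covariance matrix of $\nu_k$.

**Proposition 1.** *If $\nu_0$ is supported in $\{|y|\le R\}$, there is $C=C(d,R,\varepsilon)$ such that for $k\ge1$,*
$$C^{-1}s_k^2\le s_{k+1}\le Cs_k^2,\qquad \|f_{k+1}-\varepsilon^{-1}\Sigma_k\,\mathrm{id}\|\le Cs_k^3 .$$

## 4 The Small-Regularization Limit

**Before collisions** The one-step expansion predicts that each generation subtracts $\frac\varepsilon2\mathrm{id}$ from the generator. The next theorem confirms this over a number of generations of order $1/\varepsilon$. Its hypotheses concern the initial data only.

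**Theorem 2.** *In any dimension, suppose $T=\nabla\Phi$, where $\Phi\in C^4$ has bounded derivatives of orders 2, 3 and 4, and $\nabla^2\Phi\ge\alpha I_d$ with $\alpha>0$. For each $\tau<2\alpha$ there are $C,\kappa>0$ such that, for small $\varepsilon$,*
$$\max_{1\le k\le\tau/\varepsilon}\Big\|f_k-\Big(T-\frac{k\varepsilon}2\,\mathrm{id}\Big)\Big\|\le C\varepsilon^\kappa .$$

For the largest admissible $\alpha$, this range of times cannot be extended beyond $2\alpha$. The map $T-\frac t2\mathrm{id}$ is then no longer monotone, whereas every $f_k$ is.

**Through collisions** Let $d=1$. Let $P$ be the projection in $L^2(\gamma)$ onto the nondecreasing functions, that is, isotonic regression. Define
$$S_t=P\Big(T-\frac t2\,\mathrm{id}\Big).$$
This is the formula for sticky particles (Brenier & Grenier, 1998; Natile & Savaré, 2009). A data point $y$ starts with velocity $-\frac12\mathbb E[X\mid T(X)=y]$. Points that meet merge, conserving mass and momentum.

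**Theorem 3.** *Let $\nu_0$ be any distribution on $\mathbb R$ with finite variance, and run the loop with $n\le\infty$ samples. If $\varepsilon\to0$ and $n\varepsilon\to\infty$, then for every $\tau>0$,*
$$\max_{1\le k\le\tau/\varepsilon}\|f_k-S_{k\varepsilon}\|\to0\quad\text{in probability.}$$
*The distribution function $F_t(a)$ of $S_t\#\gamma$ is a weak solution of*
$$\partial_tF+\tfrac12\,\partial_a I(F)=0,$$
*where $I$ is the Gaussian isoperimetric profile, defined by $I(\gamma((x,\infty)))=g(x)$.*

Each generator spreads mass over the whole convex hull of its training set. Yet the accumulated effect is to form point masses, and a finite dataset stays finite in the limit. The condition $n\varepsilon\to\infty$ makes the sampling noise of $1/\varepsilon$ generations negligible.

**Corollary 2.** *Suppose that $d=1$, or more generally that $\nu_0$ has independent coordinates in some orthonormal basis. Then*
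$$\lim_{\delta\to0}\ \lim_{\varepsilon\to0}\ \varepsilon N(\delta)=2\lambda(\nu_0),$$
*which is finite if and only if $\nu_0$ is subgaussian.*

## 5 Examples

**Two points** For $\nu_0=\frac12(\delta_{-1}+\delta_1)$, symmetry gives $f_1(x)=\tanh(x/\varepsilon)$. Away from $x=0$ this is exponentially close to $T$, so the predicted drift $-\varepsilon x/2$ is absent. Theorem 3 shows that a drift emerges over many generations:
$$S_t=\big(1-t/\sqrt{2\pi}\big)_+\operatorname{sign}.$$

**A rare mode** Take two atoms at distance $L$, with masses $p$ and $1-p$. They meet at time $2Lp(1-p)/I(p)$, which is equivalent to $2L/\sqrt{2\ln(1/p)}$ as $p\to0$. Until then, the rare mode keeps its mass.

**Orthogonal data** Let $Y$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and put $w=\mathbb E\max_i|X_i|$. Under the optimal coupling $\mathbb E[X\mid Y]=wY$, so $rwY$ has law $\preceq\gamma_r$. Every $U$ with law $\preceq\gamma_r$ satisfies $\mathbb E[U\cdot Y]\le\mathbb E\max_i|U_i|\le rw$. Hence $D(r)=(1-rw)_+$, and $N(1/2)$ is of order $1+1/(\varepsilon\sqrt{\ln 2d})$. In this family, larger datasets collapse sooner.

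## 6 Conclusion

Retraining the entropic generator destroys the data on the time scale $1/\varepsilon$, at a pace set by comparison with Gaussians in convex order. The limit is fully determined on the line and for independent coordinates. For general data in dimension $d\ge2$, we have not identified the limit beyond Theorem 2, nor decided whether it reaches a Dirac mass in finite time. The $L^2$ regularization, which Seguy et al. use in their MNIST experiment, also remains open.

# Appendix

## A Proofs

**Proof of Lemma 1.** Given $Y=y$, the variable $X$ has density $p_y\propto e^{-V_y}$, where
$$V_y(x)=\frac{\phi(x)-x\cdot y}\varepsilon+\frac{|x|^2}2,\qquad \nabla V_Y(X)=X-\frac Z\varepsilon .$$
For $\nu$-almost every $y$, the field $\xi p_y$ and its divergence are integrable, so the divergence integrates to zero. Averaging over $y$ gives (3). For (4), take $\xi$ to be a bounded function of $y$, and then $\xi=y$, noting that $\mathbb E[X\cdot Y]=\mathbb E[X\cdot f(X)]=w(f\#\gamma)$. ∎

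**Proof of Theorem 1.** Build a Markov chain as follows. Draw $Y_0\sim\nu_0$. Draw $X_k$ from the conditional law of the $k$-th plan given $Y=Y_{k-1}$, and set $Y_k=f_k(X_k)$. Then $X_k\sim\gamma$ and $Y_k\sim\nu_k$. By (4), $Y_k+\varepsilon\sum_{i\le k}X_i$ is a martingale.

Let $U=\varepsilon\,\mathbb E[\sum_{i\le k}X_i\mid Y_0]$. Its law is $\preceq\gamma_{k\varepsilon}$ by Jensen's inequality. Also $Y_0-U=\mathbb E[Y_k\mid Y_0]$, whose $L^2$ norm is at most $s_k$. This proves the lower bound.

For the upper bound, fix $\rho\preceq\gamma_r$ and take a new coupling. By Strassen's theorem and gluing, there are $Y'\sim\nu_k$, $Y\sim\nu_0$, $U\sim\rho$ and $X\sim\gamma$ such that $\mathbb E[Y\mid Y']=Y'$, the pair $(Y,U)$ is $W_2$-optimal, and $\mathbb E[rX\mid Y',Y,U]=U$. Then
$$s_k^2=\mathbb E[(Y-U)\cdot Y']+r\,\mathbb E[X\cdot Y']\le W_2(\nu_0,\rho)\,s_k+r\,w(\nu_k).$$
Minimizing over $\rho$ and using (4),
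$$s_{k-1}^2-s_k^2=\varepsilon w(\nu_k)\ge\frac\varepsilon r\big(s_k^2-D(r)s_k\big)\ge\frac\varepsilon{2r}\big(s_k^2-D(r)^2\big).$$
Thus $s_k^2-D(r)^2\le(1+\varepsilon/2r)^{-1}(s_{k-1}^2-D(r)^2)$, and we iterate. ∎

**Proof of Corollary 1.** If $s_k\le\delta s_0$, then $D(k\varepsilon)\le\delta s_0$, so $k\varepsilon\ge r(\delta)$. For the other bound, apply Theorem 1 with $r\downarrow r(\delta/2)$, and use $\ln(1+\varepsilon/2r)\ge(1+2r/\varepsilon)^{-1}$. ∎

**Proof of Proposition 1.** Consider one step from a centered $\nu$ on $\{|y|\le R\}$. Denote its covariance by $\Sigma$, its variance by $s^2$, and put $m=\int|y|^3d\nu\ge s^3$. Primes refer to $f\#\gamma$, which lives on the same ball.

Normalize $\phi(0)=0$. Since $\phi$ is $R$-Lipschitz, $\psi(y)=\varepsilon\ln\int e^{(x\cdot y-\phi(x))/\varepsilon}d\gamma$ is bounded by $C$ and $C$-Lipschitz on the ball. So the density in (1) is Lipschitz in $y$ with constant $\Lambda=Ce^{C|x|}$. Its $\nu$-average is 1, so it differs from 1 by at most $\Lambda(|y|+s)$. With (2), this gives
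$$|f(x)|\le2\Lambda s^2,\qquad|\varepsilon\nabla f(x)-\Sigma|\le2\Lambda m+4\Lambda^2s^4 .$$
The second bound and the Gaussian Poincaré inequality give $\|f-\varepsilon^{-1}\Sigma\,\mathrm{id}\|\le Cm$. The first gives $s'\le Cs^2$ and $m'\le Cs^6$. Finally, (4) gives $s^2\le(R+\varepsilon\sqrt d)s'$. Hence $m'\le Cs'^3$, so $m\le Cs^3$ from generation 1 on. ∎

Theorem 2 needs an auxiliary one-step estimate, for which we claim no novelty. We prove it by the $L^2$ method used for dimensional Brascamp–Lieb inequalities (see Nguyen, 2014).

**Lemma 2.** *For every $\nu$, we have $w(\nu)-\mathbb E_{\pi^\varepsilon}[X\cdot Y]\le d\varepsilon/2$.*

*Proof.* For $\beta>0$, let $\mathcal F(\beta)=\max_\pi\{\beta\,\mathbb E_\pi[X\cdot Y]-\mathrm{KL}(\pi|\gamma\times\nu)\}$. This function is convex, and $m=\mathbb E_{\pi^\varepsilon}[X\cdot Y]$ is a subgradient at $\beta=1/\varepsilon$. By gluing and data processing, $\mathcal F(\beta)/\beta$ is $\sqrt d$-Lipschitz in $\nu$ for $W_2$, as is $w$. For finitely supported $\nu$ the KL term is bounded. Hence $\mathcal F(\beta)/\beta\to w(\nu)$ as $\beta\to\infty$, for all $\nu$.

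It suffices to show that $\mathcal F+\frac d2\ln\beta$ is concave. Indeed, it is then differentiable, and its slope $m+d\varepsilon/2$ at $1/\varepsilon$ is at least its asymptotic slope $w(\nu)$. Concavity passes to limits, so assume that $\nu$ is finitely supported.

Fix $\beta=1/\varepsilon$. Let $W(x,y)$ be $V_y(x)-|x|^2/4$ minus its conditional mean given $Y=y$. Then $x\cdot y+\varepsilon W$ is a function of $x$ plus a function of $y$. So every coupling $\pi$ satisfies
$$\mathbb E_\pi[X\cdot Y]=m-\varepsilon\,\mathbb E_\pi W,\qquad\beta\,\mathbb E_\pi[X\cdot Y]-\mathrm{KL}(\pi|\gamma\times\nu)=\mathcal F(\beta)-\mathrm{KL}(\pi|\pi^\varepsilon).$$
The Gibbs variational inequality yields
$$\mathcal F(\beta+h)\le\mathcal F(\beta)+hm+\ln\mathbb E_{\pi^\varepsilon}e^{-h\varepsilon W}.$$
The right side is smooth near $h=0$, since $|W|\le C(1+|x|^2)$. Its second derivative there is $\mathbb EW^2/\beta^2$. If $\mathbb EW^2\le d/2$, then $\mathcal F+\frac d2\ln\beta$ has nonpositive upper second symmetric derivative everywhere, and is concave.

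To bound $\mathbb EW^2$, let $L=\Delta_x-\nabla V_y\cdot\nabla_x$, and take $u(\cdot,y)\in C_c^\infty$ for each $y$. Put $H=\nabla f/\varepsilon$, so that $\nabla^2V_y=H+I_d$. Bochner's identity gives
$$\mathbb E(Lu)^2\ge\mathbb E|\nabla^2u|^2+\mathbb E[\nabla u\cdot H\nabla u].$$
By (2), $H$ is the conditional covariance of $Z/\varepsilon$ given $X$. So $Z$ lies in the range of $H$, and $\mathbb E[Z\cdot H^+Z]\le d\varepsilon^2$, where $H^+$ is the pseudo-inverse. Since $\nabla_xW=\frac12\nabla V_Y-\frac1{2\varepsilon}Z$, we obtain
$$\begin{aligned}-\mathbb E[W\,Lu]&=\tfrac12\mathbb E\Delta u-\tfrac1{2\varepsilon}\mathbb E[Z\cdot\nabla u]\\&\le\tfrac{\sqrt d}2\Big(\big(\mathbb E|\nabla^2u|^2\big)^{1/2}+\big(\mathbb E[\nabla u\cdot H\nabla u]\big)^{1/2}\Big)\le\big(\tfrac d2\,\mathbb E(Lu)^2\big)^{1/2}.\end{aligned}$$
For each $y$, the functions $Lu$ are dense among mean-zero functions in $L^2(p_y)$ (Cordero-Erausquin et al., 2004). Hence $\mathbb EW^2\le d/2$. ∎

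**Proof of Theorem 2.** We use the relative entropy method (Dafermos, 1979), with a duality gap in the role of the entropy. Constants do not depend on $k$ or $\varepsilon$.

For $t\le\tau$, let $\Phi_t=\Phi-\frac t4|x|^2$, and let $\Psi_t$ be its Legendre transform. The Hessian of $\Psi_t$ lies between two positive multiples of $I_d$, and its third and fourth derivatives are bounded. With $t=k\varepsilon$ and $f_0=T$, set
$$\Gamma_k=\mathbb E\big[\Phi_t(X)+\Psi_t(f_k(X))-X\cdot f_k(X)\big],\qquad q_k=\Gamma_k+\sqrt\varepsilon .$$
The integrand is the Bregman divergence of $\Psi_t$ between $f_k(X)$ and $\nabla\Phi_t(X)$. So $\Gamma_k$ is comparable to $\|f_k-\nabla\Phi_t\|^2$. In particular it is bounded, and $\Gamma_0=0$.

*Step 1: one generation.* Let $(X,Y)$ follow the $k$-th plan. Write $Y'=f_k(X)$, $Z=Y-Y'$ and $\Psi=\Psi_t$. Since $T$ is Lipschitz and $\nu_{k-1}\preceq\nu_0$, we have $\mathbb Ee^{c|Y|^2}\le C$. This justifies the integrations by parts below. By (4), $\mathbb E|Z|^2\le C\varepsilon$.

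Testing the supremum that defines $\Psi_{t-\varepsilon}(y)$ at $\nabla\Psi(y)$ gives $\Psi-\Psi_{t-\varepsilon}\le\frac\varepsilon4|\nabla\Psi|^2$. Also $\mathbb E[\Phi_t-\Phi_{t-\varepsilon}]=-d\varepsilon/4$ and $\mathbb E[X\cdot f_{k-1}(X)]=w(\nu_{k-1})$. Lemma 2 therefore yields
$$\Gamma_k-\Gamma_{k-1}\le\frac{d\varepsilon}4+\frac\varepsilon4\mathbb E|\nabla\Psi(Y)|^2-\mathbb E[\Psi(Y)-\Psi(Y')].$$
Replacing $Y$ by $Y'$ in the second term costs $O(\varepsilon^{3/2})$. By Taylor's formula and (2),
$$\mathbb E[\Psi(Y)-\Psi(Y')]=\frac\varepsilon2\mathbb E[\nabla^2\Psi(Y'):\nabla f_k]+\frac{\varepsilon^2}6\mathbb E[\nabla^3\Psi(Y'):\nabla^2f_k]+O(\mathbb E|Z|^4).$$
We integrate by parts under $\gamma$. The first term equals $\frac\varepsilon2\mathbb E[X\cdot\nabla\Psi(Y')]$. The second is bounded in absolute value by $C\varepsilon^2(1+\mathbb E|\nabla f_k|^2)\le C\varepsilon^2+C\,\mathbb E|Z|^4$. Since $d=\mathbb E|X|^2$, the main terms form a square:
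$$\begin{aligned}\Gamma_k-\Gamma_{k-1}&\le\frac\varepsilon4\mathbb E|X-\nabla\Psi(Y')|^2+C\varepsilon^{3/2}+C\,\mathbb E|Z|^4\\&\le C\varepsilon q_k+C\,\mathbb E|Z|^4.\end{aligned} \tag{5}$$
The last line uses $X=\nabla\Psi(\nabla\Phi_t(X))$.

*Step 2: the fourth moment.* Let $R=Y-\nabla\Phi_t(X)$ and $\theta(v)=|v|^2v$. We have $(\theta(v)-\theta(v'))\cdot(v-v')\ge\frac14|v-v'|^4$. Since $R-Z$ is a function of $X$, we have $\mathbb E[Z\cdot\theta(R-Z)]=0$. Applying (3) with $\xi=\theta(y-\nabla\Phi_t(x))$ gives
$$\tfrac14\mathbb E|Z|^4\le\mathbb E[Z\cdot\theta(R)]\le C\varepsilon\,\mathbb E\big[|R|^2(1+|X||R|)\big].$$
Now $\mathbb E|R|^2=\mathbb E|Z|^2+\|f_k-\nabla\Phi_t\|^2\le Cq_k$, and both $X$ and $R$ have uniformly Gaussian tails. Splitting on the event $\{1+|X||R|\le b\}$ bounds the last expectation by $Cbq_k+Ce^{-cb}$.

Fix a constant $Q\ge e\max_kq_k$, put $\ell_k=\ln(Q/q_k)$, and take $b=\ell_k/c$. Then $\mathbb E|Z|^4\le C\varepsilon q_k\ell_k$.

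*Step 3: iteration.* Inequality (5) becomes $q_{k-1}\ge(1-C\varepsilon\ell_k)q_k$. Since $\ell_k\le\ln(Q/\sqrt\varepsilon)$, for small $\varepsilon$ this implies $\ell_{k-1}\le(1+2C\varepsilon)\ell_k$. Hence $\ell_k\ge e^{-2C\tau}\ln(Q/\sqrt\varepsilon)$, which bounds $q_k$ by a constant times a positive power of $\varepsilon$. ∎

**Proof of Theorem 3.** Let $K=\lceil\tau/\varepsilon\rceil$. For the $k$-th plan, define
$$h_k(x,a)=\frac{\mathbb E[(Y-a)_+\mid X=x]-(f_k(x)-a)_+}\varepsilon\ge0,\qquad J_k(a)=\int h_k(x,a)\,d\gamma(x).$$
By (4) and Jensen's inequality, $\mathbb E(Y-a)_+\le\mathbb E(f_k(X)+\varepsilon X-a)_+$. Thus $0\le J_k\le1$. We will show that the time average of this flux has a universal limit, although individual values need not be close to it.

*Step 1: compactness.* Let $A_0(a)=\int(y-a)_+d\nu_0$ and $M_k(a)=\sum_{i\le k}\int(y-a)_+\,d(\nu_i-f_i\#\gamma)$. Then
$$\int(f_k-a)_+\,d\gamma=A_0(a)-\varepsilon\sum_{i\le k}J_i(a)+M_{k-1}(a). \tag{6}$$
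The second moments of $\nu_k$ form a supermartingale, and $M_k(a)$ is a martingale. Doob's inequality gives
$$\mathbb E\max_{k\le K}M_k(a)^2\le4Ks_0^2/n\to0.$$
The mean of $\nu_k$ obeys the same bound.

Given any sequence of parameters, pass to a subsequence along which $K/n$ is summable. Almost surely, the means tend to $0$ uniformly in $k$, and $\max_k|M_k|\to0$ almost everywhere and in $L^2_{\rm loc}$. Fix such an outcome. By (6), the monotone functions $f_k$ are bounded in $L^1(\gamma)$, hence locally uniformly bounded.

Take any further subsequence along which $J_{\lceil t/\varepsilon\rceil}(a)$ converges weakly-$*$ in $L^\infty$ to some $J(t,a)$. The left side of (6) is convex and 1-Lipschitz in $a$. So it converges locally uniformly to a function $A_t(a)$ whenever $k\varepsilon\to t$. This limit is convex in $a$ and Lipschitz in $(t,a)$, with
$$\partial_tA=-J\ \text{ a.e.},\qquad(-a)_+\le A_t(a)\le A_0(a).$$
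Consequently $A_t(a)=\int(T_t-a)_+d\gamma$ for a centered nondecreasing $T_t$ with $T_t\#\gamma\preceq\nu_0$. Moreover, $f_k\to T_t$ at the continuity points of $T_t$ whenever $k\varepsilon\to t$.

Define $x_t(a)=\sup\{x:T_t(x)\le a\}\in[-\infty,\infty]$, and set
$$E_t(a)=J(t,a)-\tfrac12g(x_t(a)),\qquad g(\pm\infty)=0.$$
Steps 2 and 3 show that $E=0$ almost everywhere.

*Step 2: two moment identities.* Let $\eta>0$ and $a\ge f_k(x+\eta)$. From $u_+\le\frac\varepsilon\eta e^{\eta u/\varepsilon}$ and the convexity of the potential $\phi$ of the $k$-th plan,
$$h_k(x,a)\le\eta^{-1}e^{(\phi(x+\eta)-\phi(x)-\eta a)/\varepsilon}\le\eta^{-1}e^{-\eta(a-f_k(x+\eta))/\varepsilon}. \tag{7}$$
A symmetric bound holds for $a\le f_k(x-\eta)$.

Fix $t$, and let $k=\lceil t/\varepsilon\rceil$. If $a$ is not an atom of $T_t\#\gamma$, then $T_t<a$ to the left of $x_t(a)$ and $T_t>a$ to its right. By (7), $h_k(\cdot,a)\to0$ uniformly outside any neighborhood of $x_t(a)$ in $[-\infty,\infty]$. Since $J_k\le1$, every $\omega\in C_c^\infty(\mathbb R)$, extended by $\omega(\pm\infty)=0$, satisfies
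$$\int\omega(x)h_k(x,a)\,d\gamma(x)-\omega(x_t(a))J_k(a)\to0. \tag{8}$$

We need a domination for (8). Choose $B$ with $|f_k|\le B$ on the 1-neighborhood of the support of $\omega$, for all $k$ and $\varepsilon$. The expression in (8) is always bounded by $2\sup|\omega|$. For $|a|>B$ its second term vanishes, and (7) bounds the first by $\sup|\omega|\,e^{-(|a|-B)/\varepsilon}$. We may therefore integrate (8) against $a^j\,da\,dt$ for $j=0,1$.

On the other hand, Taylor's formula for $y^2/2$ and $y^3/6$, together with (2), gives
$$\int h_k\,da=\tfrac12f_k',\qquad\int a\,h_k\,da=\tfrac12f_kf_k'+\tfrac\varepsilon6f_k''.$$
Integrating by parts in $x$,
$$\iint\omega\,a^jh_k\,da\,d\gamma=-\frac1{2(j+1)}\int(\omega g)'f_k^{j+1}dx+\frac{j\varepsilon}6\int(\omega g)''f_k\,dx.$$
This converges, boundedly in $t$, to
$$\frac1{2(j+1)}\int\omega g\,d(T_t^{j+1})=\frac12\int(\omega g)(x_t(a))\,a^j\,da.$$
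Compare the two computations on each time interval, using the weak-$*$ convergence of the flux and a countable dense family of $\omega$. For almost every $t$,
$$\int\omega(x_t(a))\,a^jE_t(a)\,da=0\qquad(j=0,1). \tag{9}$$
This is an identity between locally finite measures in $x$, so it extends to bounded Borel $\omega$ with compact support.

*Step 3: the flux.* Fix a typical $t\in(0,\tau)$. There are three kinds of levels $a$.

First, suppose $x_t(a)=\pm\infty$. Then $A_t(a)$ equals its lower bound $(-a)_+$. Its time derivative vanishes wherever it exists, so $E_t=0$ almost everywhere on this set.

Second, suppose $x_t(a)$ is a continuity point of $T_t$. Then $a=T_t(x_t(a))$, so every Borel function of such $a$ is a Borel function of $x_t(a)$. Identity (9) with $j=0$ gives $E_t=0$ almost everywhere on this set.

Third, suppose $a$ lies in a gap $(T_t(x-),T_t(x+))$. Taking $\omega=\mathbf 1_{\{x\}}$ in (9) shows that $E_t$ is orthogonal to $1$ and $a$ on the gap. For rationals $b<c$ in the gap and $a\in(b,c)$, consider
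$$s\mapsto\frac{c-a}{c-b}A_s(b)+\frac{a-b}{c-b}A_s(c)-A_s(a).$$
This function is nonnegative by convexity, and it vanishes at $s=t$. Its derivative at $t$ is therefore zero when it exists. For almost every $t$, the derivative $\partial_tA$ exists at all rational levels and equals $-J$ at almost every level. So $J(t,\cdot)$ is affine on the gap. Since $x_t$ is constant there, $E_t$ is affine too. An affine function orthogonal to $1$ and $a$ is zero.

We have $-\partial_aA_t(a)=\gamma((x_t(a),\infty))$ almost everywhere. We have thus proved
$$\partial_tA=-\tfrac12g(x_t(a))=-\tfrac12I(-\partial_aA)\quad\text{a.e.} \tag{10}$$

*Step 4: identification of the limit.* For $u\in L^2(\gamma)$, let $G[u](p)=\int_{z}^\infty u\,d\gamma$, where $\gamma((z,\infty))=p$. We use the following standard facts.

- $G[\mathrm{id}]=I$, and $G[u]$ is concave when $u$ is nondecreasing.
- $G[T_t](p)=\min_a\{A_t(a)+ap\}$ for $0<p<1$.
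- For centered nondecreasing $u,v$, we have $G[u]\le G[v]$ if and only if $u\#\gamma\preceq v\#\gamma$.
- $G[Pu]$ is the least concave majorant of $G[u]$ (see Natile & Savaré, 2009).

Fix $p\in(0,1)$, and let $U(t,a)=A_t(a)+ap+\frac t2I(p)$. By (10) and the concavity of $I$, we have $\partial_tU\ge\frac12I'(p)\,\partial_aU$ almost everywhere. As $U$ is Lipschitz, it is nondecreasing along every line $a=a_0-\frac t2I'(p)$. So $\min_aU(t,a)$ is nondecreasing in $t$, which means
$$G[T_t]\ge G[T-\tfrac t2\mathrm{id}].$$
The left side is concave, so $G[T_t]\ge G[S_t]$. Hence $S_t\#\gamma\preceq T_t\#\gamma$. For centered $u$, Fubini's theorem gives $\mathbb E[Xu(X)]=\int_{\mathbb R}\big(\int_z^\infty u\,d\gamma\big)dz$. Therefore we also have $\mathbb E[XT_t]\ge\mathbb E[XS_t]$.

Next, both curves satisfy the same energy identity:
$$\|T\|^2-\|T_t\|^2=\int_0^t\mathbb E[XT_s]\,ds,\qquad\|T\|^2-\|S_t\|^2=\int_0^t\mathbb E[XS_s]\,ds. \tag{11}$$
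For the first, the left side is $2\int(A_0-A_t)\,da$. We apply (10) and use $\int g(x_s(a))\,da=\int g\,dT_s=\mathbb E[XT_s]$. The second holds because $P$ projects onto a closed convex cone, so $u\mapsto\|Pu\|^2$ has gradient $2Pu$.

It follows that $\|T_t\|\le\|S_t\|$. The convex order gives the reverse inequality. Two measures in convex order with the same second moment are equal, so $T_t=S_t$. Differentiating (10) in $a$, with $I(1-p)=I(p)$, gives the conservation law.

*Step 5: convergence in norm.* Let $[u]_R$ denote $u$ clipped to $[-R,R]$. The limit does not depend on the weak-$*$ subsequence, and $t\mapsto S_t$ is continuous in $L^2(\gamma)$. Hence
$$\max_k\|[f_k]_R-[S_{k\varepsilon}]_R\|\to0$$
almost surely along the first subsequence. The original sequence was arbitrary, so this convergence holds in probability.

It remains to bound the clipping errors. Let $\zeta_k=\int(|y|-R)_+^2d\nu_k$. This is a nonnegative supermartingale, and
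$$\|f_{k+1}-[f_{k+1}]_R\|^2\le\zeta_k,\qquad\|S_t-[S_t]_R\|^2\le\zeta_0.$$
For $\delta>0$ we have $\mathbb P(\sup_k\zeta_k>\delta)\le\zeta_0/\delta$, and $\zeta_0\to0$ as $R\to\infty$. ∎

**Proof of Corollary 2.** By rotation invariance we may use the canonical basis. A product of plans of the form (1) has that form, so the loop acts on each coordinate separately. By Theorem 3, $s_k\to s(t)=(\sum_i\|S^i_t\|^2)^{1/2}$ whenever $k\varepsilon\to t$.

The function $s$ is continuous. By (11), it is strictly decreasing while positive. By Theorem 1, it tends to $0$. The double limit is therefore the first zero of $s$, or $\infty$ if there is none.

Now $S^i_t=0$ exactly when $G[T^i]\le\frac t2I$, that is, when the $i$-th marginal of $\nu_0$ is $\preceq\mathcal N(0,t^2/4)$. Convex order passes to marginals and to products. So $s(t)=0$ exactly when $\nu_0\preceq\gamma_{t/2}$, and the first zero is $2\lambda(\nu_0)$. ∎
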